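# A Randomized PTAS for Least-Squares Distance Preservation in Fixed Dimension, with Complete Data of Arbitrary Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distance preservation games in which every agent has an ideal distance to every other agent, locations lie in $\mathbb R^m$, and errors are charged quadratically. Minimizing the social cost is then least-squares multidimensional scaling. For every fixed $m$ and $\varepsilon>0$, we give a randomized $(1+\varepsilon)$-approximation whose running time is polynomial in the number of agents and in the bit length of the distances. No assumption on precision or aspect ratio is needed. This answers a question of Dhamdhere and of Anderson, Bakshi, and Hopkins. For $m\ge4$, we also show that an efficient approximation scheme would approximate bounded-degree MaxCut in subexponential time, and that constant-level Sherali–Adams relaxations have a constant integrality gap.

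## 1 Introduction

Suppose a company moves into an open-plan office, and each employee says how far they would like to sit from each colleague. These wishes will rarely be consistent. Can we efficiently find a floor plan whose total error is almost as small as possible?

Aziz et al. [2025] model such situations as *distance preservation games (DPGs)* on the unit interval. They approximate the social welfare, because the social cost is inapproximable for general preference graphs, and they propose higher dimensions as a direction for further work. They also observe that DPGs are a game-theoretic relative of multidimensional scaling.

The difference between welfare and cost is greatest when a good plan exists. A welfare guarantee, or an additive guarantee, may then permit an error vastly larger than necessary. We therefore seek multiplicative guarantees for the cost, in the classical setting of multidimensional scaling: complete data, Euclidean space, and squared errors.

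**Example 1.** Agents $a$ and $c$ sit at distance $1$, with $b$ halfway between them. If $b$ moves sideways by a small amount $s$, the distances from $b$ to $a$ and $c$ change by about $s^2$. If a fourth agent sits on the same line at distance $r\gg s$ from $b$, their distance changes by about $s^2/(2r)$. The accuracy with which $b$ must be placed thus depends on both direction and scale. With distances written in binary, there can be about as many relevant scales as agents, and a sufficiently fine grid has exponential size.

**Our Contribution.** Let $n$ be the number of agents and $B$ the bit length of an ideal distance. All results concern complete DPGs with quadratic costs in $\mathbb R^m$, for fixed $m$. Table 1 gives an overview.

- We give a randomized $(1+\varepsilon)$-approximation of the social cost that runs in time $(nB)^{\mathrm{poly}(1/\varepsilon)}$. The ideal distances need not be symmetric or satisfy the triangle inequality.
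- For $m\ge4$, we show that running time $f(\varepsilon)(nB)^{o(1/\varepsilon)}$ would yield a subexponential approximation scheme for bounded-degree MaxCut.
- For $m\ge 4$, we show unconditionally that constant-level Sherali–Adams relaxations have a constant integrality gap.

| Dimension | Earlier guarantees | This paper |
|---|---|---|
| $m=1$ | factor $O(\log n)$; additive scheme | randomized PTAS |
| $m=2,3$ | additive scheme | randomized PTAS |
| fixed $m\ge4$ | additive scheme | randomized PTAS; barriers to faster schemes |

*Table 1: Minimizing the quadratic social cost of complete DPGs.*

**Related Work.** Deligkas et al. [2026] study stability in DPGs on graphs. The work closest to ours concerns fitting distances.

- *Least squares.* The problem is NP-hard already on the line [Cayton and Dasgupta, 2006]. Dhamdhere [2004] gives an $O(\log n)$-approximation on the line and asks for a PTAS. Anderson et al. [2025] achieve additive error $\varepsilon\sum d_i(j)^2$ in fixed dimension and leave a PTAS open. We know of no published multiplicative guarantee for $m\ge2$.
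- *Other objectives.* Demaine et al. [2021] and Bakshi et al. [2023] treat the Kamada–Kawai objective, with additive error terms. Fan [2026] and Bhore et al. [2026] give approximation schemes for the *number* of violated distances.

We borrow several ideas. Random dissections with limited information across each cut are due to Arora [1998], and low-rank treatment of dense interactions to Frieze and Kannan [1999]. Comparing a configuration with rigid motions on cells of every scale is familiar from geometric rigidity [Friesecke et al., 2002]. We also use barycentric spanners [Awerbuch and Kleinberg, 2008] and a Procrustes inequality of the kind proved by Ge et al. [2017]. Our reduction exploits the logarithmic cost of a domain wall in an inverse-square Ising chain [Thouless, 1969].

## 2 Model

There is a set $N=\{1,\dots,n\}$ of agents. Agent $i$ has a relationship set $M_i\subseteq N\setminus\{i\}$ and an ideal distance $d_i(j)\in[0,1]$ for each $j\in M_i$. Ideal distances are rationals of at most $B$ bits. A *location profile* is a vector $A\in(\mathbb R^m)^n$. Since locations are unconstrained, the bound $d_i(j)\le1$ is only a normalization.

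### 2.1 Objectives

The *quadratic social cost* of a profile is
$$SC(A)=\sum_{i\in N}\sum_{j\in M_i}\big(|A_i-A_j|-d_i(j)\big)^2,$$
and $\mathrm{OPT}$ is its minimum. Aziz et al. use absolute errors. Squared errors give the objective known as raw stress.

### 2.2 Classes of Distance Preservation Games

**Complete DPGs.** A DPG is *complete* if $M_i=N\setminus\{i\}$ for all $i$. Some such restriction is necessary: for general relationship sets, deciding whether $\mathrm{OPT}=0$ is NP-hard in every dimension [Saxe, 1979].

**Symmetric DPGs.** A complete DPG is *symmetric* if $d_i(j)=d_j(i)$ for all $i\ne j$.

## 3 Approximating the Social Cost

We begin with the main result. Full proofs of both theorems are in the appendix.

**Theorem 1.** *Fix $m\ge1$. Given a complete DPG in $\mathbb R^m$ and $\varepsilon\in(0,1)$, a randomized algorithm computes in time $(nB)^{\mathrm{poly}(1/\varepsilon)}$ a profile $A$ such that $SC(A)\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $1/2$.*

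The polynomial in the exponent depends on $m$. The coordinates are rational, except that square roots are used when $\mathrm{OPT}=0$.

*Proof Sketch.* We repeatedly improve a current profile $X$. We dissect $X$ by random cuts. On each cell, an optimal profile is close to a rigidly moved copy of $X$, and constantly many bits describe a suitable motion for a child given that of its parent.

Distant pairs across a cut interact through a matrix of small approximate rank, so constantly many bits describe their effect. Close pairs can be controlled with $O(\log n)$ bits per cut, and a cell is adjacent to only constantly many cuts.

The dissection has depth about $B$, so these bits cannot all be remembered. We show that the combined effect of all much coarser levels is determined, up to negligible error, by the recent motions and one polynomial of degree four. A dynamic program therefore needs only polynomially many states. ∎

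In a symmetric game, a jump that saves an agent $g$ lowers the social cost by $2g$. Hence no agent can save more than $\varepsilon\,\mathrm{OPT}/2$ by leaving a $(1+\varepsilon)$-optimal profile.

## 4 Barriers to Faster Schemes

The exponent in Theorem 1 grows as $\varepsilon$ shrinks. We next show that, from dimension four on, an instance can hide an arbitrary sparse MaxCut problem on about $(\log n)/\varepsilon$ vertices.

**Theorem 2.** *Fix $m\ge4$ and $\Delta\ge2$. Take a graph with $M$ vertices, $M$ large, and all degrees in $[2,\Delta]$. Let $U$ be the least number of edges that a cut leaves uncut. For any integer $k\ge M^4$, one can compute in expected time $k^{O(1)}$ a symmetric complete DPG in $\mathbb R^m$ with $n=k^{O(1)}$ and $B=O(\log k)$, and numbers $a\ge0$, $b>0$, such that*
$$|\mathrm{OPT}-a-bU|\le b\qquad\text{and}\qquad a/b=O(M+M^2/\log k).$$

*Proof Sketch.* Anchor agents restrict every other agent to two mirror-image locations. Agents at distance $r$ then interact with weight about $1/r^2$. Each vertex becomes a wire of agents in three-space. Changing sides along a wire costs $\Omega(\log k)$, whereas two unrelated wires interact with total weight $O(1)$ on average. ∎

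**Corollary 1.** *Fix $m\ge4$.*

1. *If Theorem 1 holds with running time $f(\varepsilon)(nB)^{o(1/\varepsilon)}$, then for all $\eta,\zeta>0$, MaxCut in bounded-degree graphs can be approximated within additive error $\eta M$ in randomized time $O(2^{\zeta M})$.*
2. *There is $c>0$ such that, for every $t$, some symmetric complete DPG with $\mathrm{OPT}>0$ has a level-$t$ Sherali–Adams pseudo-distribution of expected cost at most $\mathrm{OPT}/(1+c)$. It uses at most two locations per agent.*

*Proof.* Deleting vertices of degree at most one does not change $U$. For (1), take $k=2^{\lceil\varepsilon M\rceil}$. Then $nB=2^{O(\varepsilon M)}$ and $\mathrm{OPT}=O(bM/\varepsilon)$, so a $(1+\eta\varepsilon)$-approximation determines $U$ up to $O(\eta M)$. Now fix $\eta$ and choose $\varepsilon$ small.

For (2), we use a result of Charikar et al. [2009]: there is $\Delta$ such that, for every $t$, some graph of maximum degree at most $\Delta$ has maximum cut at most $0.6|E|$ and level-$t$ Sherali–Adams value at least $0.9|E|$. Apply Theorem 2 with $k=2^M$. In its proof, a cut with $U'$ uncut edges gives a profile of cost at most $a+bU'+b$, and each agent's location depends on at most one vertex. The pseudo-distribution therefore transfers with cost at most $a+0.1b|E|+b$. On the other hand, $\mathrm{OPT}\ge a+0.4b|E|-b$ and $a=O(b|E|)$. ∎

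The conclusion of (1) contradicts the randomized Gap Exponential Time Hypothesis [Dinur, 2016; Manurangsi and Raghavendra, 2017]. Refutations of the Exponential Time Hypothesis have recently been claimed (see Bartlmae [2026]), so we state (1) only as an implication. Part (2) needs no hypothesis. Anderson et al. [2025] suggest that their rounding algorithms may yield a PTAS. By (2), for $m\ge4$ this cannot be shown by comparison with the value of a constant-level Sherali–Adams relaxation on a fine grid.

## 5 Conclusion

The quadratic social cost of complete DPGs admits a randomized PTAS in every fixed dimension, for arbitrary rational input. We have not determined whether an efficient scheme exists in dimensions two and three. Our treatment of coarse levels also relies on squared errors, so Theorem 1 does not cover the absolute errors of Aziz et al.

## Appendix: Omitted Proofs

## A Proof of Theorem 1

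The symbols $O$, $\lesssim$ and $\asymp$ hide constants depending only on $m$. The symbol $\lesssim_\varepsilon$ also hides factors $\mathrm{poly}(1/\varepsilon)$. We assume that $\varepsilon$ is small, put $\nu=nB/\varepsilon$, and call a quantity *moderate* if it is at most $\nu^{O(1)}$.

### A.1 Reduction to an Improvement Step

**Proposition 1.** *Suppose $\mathrm{OPT}\ge2^{-O(B)}$. Given a profile $X$ with $SC(X)\le n^2$ and coordinates of $O(B+\log\nu)$ bits, one can compute in expected time $\nu^{\mathrm{poly}(1/\varepsilon)}$ a profile $Y$ with $\mathbb E\,SC(Y)\le \mathrm{OPT}+O(\varepsilon)\,SC(X)$.*

*Proof of Theorem 1.* Put $d_i(i)=0$. We have $\mathrm{OPT}=0$ exactly if the game is symmetric and the matrix $\frac12(d_1(i)^2+d_1(j)^2-d_i(j)^2)$ is positive semidefinite of rank at most $m$. An $LDL^\top$ factorization tests this and gives a realization.

Otherwise, the game is asymmetric, or the matrix has a nonzero minor of order $m+1$, or it has a negative principal minor of order at most $m$. Such a witness involves $O(1)$ input numbers and so has magnitude at least $2^{-O(B)}$. Every profile then has an error of at least $2^{-O(B)}$ on some pair, so $\mathrm{OPT}\ge2^{-O(B)}$.

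Start with all agents at the origin and apply Proposition 1 for $O(B+\log\nu)$ rounds. After each round, translate and round the new profile to $O(B+\log\nu)$ bits, and keep the better of the two profiles. The final expected cost is $(1+O(\varepsilon))\mathrm{OPT}$. Apply Markov's inequality to the excess cost and to the running time, and rescale $\varepsilon$. ∎

We now prove Proposition 1. Rescale the instance so that $1\le SC(X)\le4$. Move each agent by $O(n\nu^{-3})$ so that all distances $r_{ij}=|X_i-X_j|$, $i\neq j$, are at least $\nu^{-3}$. We still have $SC(X)=O(1)$, and we must achieve expected cost $\mathrm{OPT}+O(\varepsilon)$. Define
$$c_{ij}(y,z)=(|y-z|-d_i(j))^2+(|y-z|-d_j(i))^2,\qquad q_{ij}(y,z)=|y-z|^2-r_{ij}^2,$$
and $c^0_{ij}=c_{ij}(X_i,X_j)$. Throughout, $Z$ is an optimal profile, so
$$\sum_{i,j}(|Z_i-Z_j|-r_{ij})^2=O(1).\tag{1}$$

### A.2 Frames and Energies

A *frame* is an isometry $G$ of $\mathbb R^m$. We also treat it as the profile $G_i=G(X_i)$, and we write $X$ for the identity frame. For $r\ge r_{ij}$, let
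$$h^r_{ij}(q)=\min\Big\{\frac{q^2}{r^2},\,r\sqrt{|q|}\Big\}+\frac{r_{ij}}r\min\Big\{\frac{q^2}{r^2},\,|q|\Big\}.$$
Both minima switch at $|q|=r^2$. We always have $h^r_{ij}(q)\le2q^2/r^2$, and $h^r_{ij}(q)\asymp q^2/r^2$ when $|q|=O(r^2)$. We need three further facts.

- **(H1)** $h^r_{ij}$ increases with $|q|$, and $h^r_{ij}(\theta q)\le\max\{\theta^2,\sqrt\theta\}\,h^r_{ij}(q)$ for $\theta>0$.
- **(H2)** $h^{r'}_{ij}\le2(r/r')^2h^r_{ij}$ for $r_{ij}\le r'\le r$.
- **(H3)** Let $q=s^2-r_{ij}^2$ with $s\ge0$. Then $h^r_{ij}(q)\ge(r_{ij}/r)^3(s-r_{ij})^2$. The sum of $h^r_{ij}(q)$ over geometrically decreasing scales $r\ge r_{ij}$ is $O((s-r_{ij})^2)$.

The lower bound in (H3) follows from $s+r_{ij}\ge\max\{r_{ij},|s-r_{ij}|\}$. For the sum, put $\mu=\min\{q^2/r_{ij}^2,|q|\}\le9(s-r_{ij})^2$. The second term of $h^r_{ij}$ is at most $\mu r_{ij}/r$. The first is at most $\mu$ and decays geometrically on both sides of $r=\sqrt{|q|}$.

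A *block* is a nonempty set $Q\subseteq N$ with a *scale* $r\ge\nu^{-6}$ such that $r_{ij}\le r$ on $Q$. For $j\in N$, put $t_j=r+\min_{l\in Q}r_{jl}$. For profiles $U,V$, define
$$D_Q(U,V)=\sum_{i,j\in Q}h^r_{ij}\big(q_{ij}(U_i,V_j)\big),\qquad E_Q(U,V)=\sum_{i,j\in N}\Big(\frac{r\,q_{ij}(U_i,V_j)}{t_it_j}\Big)^2.$$
Both sums include $i=j$. An *energy* is a nonnegative combination of such functions. With $\xi=\nu^{-5}$ and $\gamma=\nu^{-12}$, put $\Psi_Q=D_Q+\gamma^4E_Q$. The small second term keeps track of distant agents.

**Lemma 1.** *For a block $Q$, let $\varphi_i(y)=\sum_{j\in Q}h^r_{ij}(q_{ij}(y,X_j))$. One can compute a probability vector $\alpha$ on $Q$ such that $h^r_{ij}(q_{ij}(y,X_j))\lesssim\alpha_j\varphi_i(y)$ for all $i,j\in Q$ and all $y$.*

*Proof.* Assume $|Q|\ge2$. Let $\lambda_j$ be the leverage scores of the affine functions on $Q$. Thus $\sum_j\lambda_j\le m+1$, and $f(X_j)^2\le\lambda_j\sum_{l\in Q}f(X_l)^2$ for affine $f$. Put $s_i=\sum_{l\in Q}r_{il}$ and $S=\sum_{i\in Q}s_i$, and take $\alpha_j$ proportional to $\lambda_j+1/|Q|+s_j/S$.

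Let $u=y-X_i$, so that $q_{ij}(y,X_j)=|u|^2+2\langle u,X_i-X_j\rangle$. If $|u|\le4r$, this is $O(r^2)$ and affine in $X_j$, and the leverage scores give the claim. Otherwise the $j$-th term of $\varphi_i(y)$ is $\asymp r|u|+(r_{ij}/r)|u|^2$. The triangle inequality gives $|Q|r_{ij}\le s_i+s_j$ and $S\le2|Q|s_i$. Hence $r_{ij}\le s_i(1/|Q|+2s_j/S)$, which proves the claim. ∎

**Lemma 2.** *For every energy $\Psi$, profiles $U,V$, and frames $G,G'$,*
$$\Psi(U,V)\lesssim\Psi(U,G)+\Psi(V,G),\qquad \Psi(G,G')\lesssim\Psi(U,G)+\Psi(U,G').$$

*Proof.* Write $[U,V]$ for the matrix $(|U_i-V_j|^2)$. For weights $\omega_i\ge0$, let $\|M\|^2=\sum\omega_i^2\omega_j^2M_{ij}^2$. We claim that any three profiles satisfy
$$\|[U,V]-[W,W]\|\lesssim\|[U,W]-[W,W]\|+\|[V,W]-[W,W]\|.\tag{2}$$
Call the matrices on the right $M$ and $M'$, and put $u=U-W$ and $v=V-W$. The matrix on the left has entries $M_{ij}+M'_{ji}-2\langle u_i,v_j\rangle$. The matrix $(\omega_i\omega_jM_{ij})$ has rank at most $m+1$, so its trace $\sum\omega_i^2|u_i|^2$ is at most $\sqrt{m+1}\,\|M\|$. The same holds for $v$ and $M'$. Thus $\|(\langle u_i,v_j\rangle)\|^2\le(m+1)\|M\|\|M'\|$, proving (2).

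For $E_Q$, the first inequality is (2) with $W=G$. For the second, apply (2) to $G,G'$ with $W=U$, and bound $\|[U,U]-[X,X]\|$ by the first.

For $D_Q$, each inequality involves two displacements per agent: $|U_i-G_i|$ and either $|V_i-G_i|$ or $|U_i-G'_i|$. Let $J$ be the agents for which both are at most $4r$. On $J\times J$ all arguments of $h$ are $O(r^2)$, and the preceding proof applies. For any other pair $(i,j)$, let $s>4r$ be the largest of its four displacements. Its argument on the left is $O(s^2)$. One of the terms indexed by $(i,j)$ or $(j,i)$ on the right has argument at least $s^2/2$. Now use (H1). ∎

**Lemma 3.** *Every block $Q$ has a frame $G$ with $\Psi_Q(Z,G)\lesssim D_Q(Z,Z)+\xi$.*

*Proof.* Abbreviate $q_{ij}=q_{ij}(Z_i,Z_j)$ and $h_{ij}=h^r_{ij}(q_{ij})$. Choose $a\in Q$ with $\sum_{i\in Q}h_{ia}\le D_Q(Z,Z)/|Q|$. Then
$$\sum_{i,j\in Q}(h_{ij}+h_{ia}+h_{ja})\le3D_Q(Z,Z).$$
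Translate so that $Z_a=X_a=0$. Let $J=\{i\in Q:|Z_i|\le4r\}$. Put $\omega_i=1$ on $J$ and $\omega_i=\gamma r/t_i$ on $N\setminus J$.

For a frame $G$ fixing $0$, let $\hat Z,\hat G$ have rows $\omega_iZ_i$ and $\omega_iG_i$. By polar decomposition, choose $G$ so that $S=\hat G^\top\hat Z$ is symmetric positive semidefinite. Put $S_1=\hat G^\top\hat G$ and $S_2=\hat Z^\top\hat Z$. Since $S_1+S_2-2S\succeq0$,
$$\begin{aligned}\|(\hat Z-\hat G)\hat G^\top\|_F^2&=\operatorname{tr}[(S_1+S_2-2S)S_1]\le\operatorname{tr}[(S_1+S_2-2S)(S_1+S_2+2S)]\\&\le2\operatorname{tr}[S_1^2+S_2^2-2S^2]=2\|\hat Z\hat Z^\top-\hat G\hat G^\top\|_F^2.\end{aligned}$$
We have $\langle Z_i,Z_j\rangle-\langle G_i,G_j\rangle=(q_{ia}+q_{ja}-q_{ij})/2$ and $q_{ij}(Z_i,G_j)=q_{ia}-2\langle Z_i-G_i,G_j\rangle$. Therefore
$$\sum_{i,j\in N}\frac{\omega_i^2\omega_j^2}{r^2}q_{ij}(Z_i,G_j)^2\lesssim\sum_{i,j\in N}\frac{\omega_i^2\omega_j^2}{r^2}(q_{ij}^2+q_{ia}^2+q_{ja}^2).$$
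On the right, $J\times J$ contributes $O(D_Q(Z,Z))$. By (1), the three $q$-values are $O(\max\{t_i,t_j\}+1)$. So every other pair contributes $O(\gamma^2(1+1/r)^2)$, which is $O(\xi)$ in total. The left side bounds $\gamma^4E_Q(Z,G)$ and, up to a constant, the part of $D_Q(Z,G)$ on $J\times J$.

Consider the remaining terms of $D_Q(Z,G)$. If $i\in J$ and $j\notin J$, the term is $O(r^2)\lesssim h_{ja}$. If $i\notin J$, it is $O(h^r_{ij}(s^2))$ with $s=|Z_i|$. When $|Z_i-Z_j|\ge s/2$, this is $O(h_{ij})$. Otherwise $|Z_j|\ge s/2$, and $r_{ij}\le r_{ia}+r_{ja}$ shows that it is $O(h_{ia}+h_{ja})$. ∎

A basis of maximum volume in a finite set of vectors expresses every member with coefficients in $[-1,1]$. We call such a basis a *spanner*.

**Lemma 4.** *Let $\Psi$ be an energy, $T>0$, and $0<\eta\le1$.*

*(a) A set of frames with $\Psi(G,X)\lesssim T$ and pairwise energies above $\eta T$ has size at most $(2/\eta)^{O(1)}$.*

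*(b) Given a finite set $\mathcal G\ni X$ of frames, one can compute $\mathrm{Ref}(\Psi,T,\eta)\subseteq\mathcal G$ of size $(2/\eta)^{O(1)}$ with the following property. If $\Psi(Z,X)\le T$ and $G^*\in\mathcal G$, then some listed $G$ has $\Psi(Z,G)\lesssim\Psi(Z,G^*)+\eta T$.*

*Proof.* (a) Let $\psi(G)$ list the monomials of degree at most two in the coefficients of $G$. Then $q_{ij}(G_i,G'_j)$ is a bilinear form $b_{ij}(\psi(G),\psi(G'))$ that vanishes for $G=G'$. Take a spanner $\psi(G^1),\psi(G^2),\dots$ for any finite subset of our frames. If the coefficients of $\psi(G)$ and $\psi(G')$ differ by at most $\theta\le 1$, then
$$|q_{ij}(G_i,G'_j)|=|b_{ij}(\psi(G)-\psi(G'),\psi(G'))|\le\theta\sum_s|q_{ij}(G^s_i,G'_j)|.$$
By (H1) and Lemma 2, $\Psi(G,G')\lesssim\sqrt\theta\,T$. So the coefficient vectors are $\Omega(\eta^2)$-separated in a cube of dimension $O(1)$.

(b) Among the frames of $\mathcal G$ with $\Psi(G,X)=O(T)$, take a maximal subset that contains $X$ and has pairwise energies above $\eta T$. If $\Psi(Z,G^*)>T$, use $G=X$. Otherwise $\Psi(G^*,X)=O(T)$ by Lemma 2, so some listed $G$ has $\Psi(G,G^*)\le\eta T$. Apply Lemma 2 again. ∎

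### A.3 The Dissection and Local Coordinates

Start with a bounding cube of $X$. Repeatedly cut the longest side of a box in its middle third, at a random position specified in A.4. Discard boxes without agents. A node $C$ denotes both a box and its agents. It is a block whose scale $R$ is $m$ times its longest side. Nodes with $R<\nu^{-3}$ are leaves and contain one agent.

A child has scale in $[R/3,R]$, and the scale shrinks by a factor of at least $3/2$ every $m$ steps. The depth is thus $O(B+\log\nu)$, and there are $O(\nu^2)$ nodes. A child $C'$ satisfies $\Psi_{C'}\le81\Psi_C$. The values $t_j$ of any descendant are at most twice those of $C$.

**Finite sets of frames.** Fix a large moderate number $K_0$. For each node $C$, we compute a set $\mathcal G_C\ni X$ of rational frames with $E_C(G,X)\le2K_0$. We require that every frame with $E_C(G,X)\le K_0$ has $E_C(G,G')\le1/K_0$ for some $G'\in\mathcal G_C$.

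To do this, repeatedly find an uncovered frame and add a close rational approximation to it. The search is a system of constant-degree polynomial constraints in $O(1)$ variables, which is solvable in polynomial time [Basu et al., 2006]. Rational approximations come from writing the orthogonal part as a product of reflections and rounding their normals. By Lemma 4(a), $|\mathcal G_C|$ is moderate.

Suppose that $\Psi_C(Z,X)=O(1)$ and that $Q\subseteq C$ has scale in $[R/\nu^3,R]$. Then $E_Q$ and $E_C$ agree up to moderate factors, and $D_Q\le2E_Q$. By Lemma 2, for large $K_0$,
$$\text{the frame of Lemma 3 can be taken in }\mathcal G_C.\tag{3}$$
All lists $\mathrm{Ref}$ used at $C$ are drawn from $\mathcal G_C$.

**Local coordinates.** Each node has its own coordinates. A step from $C$ to a child is labelled by a frame $G\in\mathcal G_C$, which maps the child's coordinates to those of $C$. For $i\in C$, define the norm
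$$\|u\|_{C,i}^2=\frac{|u|^2}R+\sum_{j\in N}\frac{\langle u,X_i-X_j\rangle^2}{t_j^2}.$$
Then $\|y-X_i\|_{C,i}$ is moderate if and only if $|q_{ij}(y,X_j)|/t_j$ is moderate for all $j\in N$. For the "if" direction, use $j=i$ first. The next lemma shows that composing many steps does not cause exponential growth.

**Lemma 5.** *Let $C$, of scale $R$, be a descendant of $C'$, whose $t$-values are $t'_j$. Let $g$ be the composition of any labels on the path between them.*

*(a) For all $j\in N$, $|g(X_j)-X_j|\le\nu^{O(1)}t'_j/\sqrt R$.*

*(b) If $i\in C$ and $\|y-X_i\|_{C,i}$ is moderate, then so is $\|g(y)-X_i\|_{C',i}$.*

*Proof.* Let $X=G^0,\dots,G^s=g$ be the partial compositions, and $R_0,\dots,R_s$ the scales. For $l<s$, the bound on $E$ gives
$$|q_{ij}(G^{l+1}_i,G^l_j)|\le\nu^{O(1)}t^l_it^l_j/R_l.$$
Taking $i=j$ yields $|G_j^{l+1}-G^l_j|\le\nu^{O(1)}t'_j/\sqrt{R_l}$. Summing this geometric series proves (a).

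For (b), set $G^{s+1}_i=y$ and $u_l=G^{l+1}_i-G^l_i$. Since $t_i^l=R_l$, for every $l\le s$ we have $|u_l|\le\nu^{O(1)}\sqrt{R_l}$ and $|q_{ij}(G^{l+1}_i,G^l_j)|\le\nu^{O(1)}t'_j$. Moreover,
$$|G^{l+1}_i-X_j|^2-|G^l_i-X_j|^2=q_{ij}(G^{l+1}_i,G^l_j)+2\langle u_l,G^l_j-X_j\rangle.$$
By (a), the right side has magnitude $\nu^{O(1)}t'_j$. Summing over $l$ bounds $|q_{ij}(y,X_j)|$ by $\nu^{O(1)}t'_j$. ∎

**Domains.** Choose a moderate $K_1$ such that $\Psi_C(Z,X)=O(1)$ implies $\|Z_i-X_i\|_{C,i}\le K_1-1$ for $i\in C$. The *domain* of $i$ at $C$ is the ellipsoid $\{y:\|y-X_i\|_{C,i}\le K_2\}$. By Lemma 5, a moderate $K_2\ge K_1$ ensures that it contains:

- $G_i$ for all $G\in\mathcal G_C$;
- the image, under any labels, of the ball of radius $K_1$ at the leaf of $i$.

**Fields.** Let $\ell_0=\lceil2\log_2(1/\varepsilon)\rceil$ and $\rho=2^{-\ell_0}$. Take $i,j\in C$ and $z$ in the domain of $j$. A *term* of $C$ for agent $i$ is one of the following functions of $y$:

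- a *cost term* $c_{ij}(y,z)$, where $r_{ij}>\rho R$;
- an *energy term* $h^r_{ij}(q_{ij}(y,z))$, where $\max\{r_{ij},R/\nu^3\}\le r\le R$.

A *field* is a function $F(U)=\sum_iF_i(U_i)$, where each $F_i$ is a nonnegative combination of terms of the node and its ancestors, in the node's coordinates. The total weight will always be moderate.

In a term, write $u=y-X_i$ and $v=z-X_j$. Then $q_{ij}(y,z)=q_{ij}(y,X_j)+q_{ij}(X_i,z)-2\langle u,v\rangle$. By Lemma 5(b),
$$|q_{ij}(y,z)|\le\nu^{O(1)}R\tag{4}$$
whenever $y$ lies in the domain of $i$ at $C$ or at a descendant.

A bounded quadratic polynomial on a ball is Lipschitz. So moving $y$ or $z$ by $\theta\le1$ in its domain's norm changes $q_{ij}$ by $\nu^{O(1)}\theta R$. It changes the term by at most $\nu^{O(1)}\sqrt\theta$. For cost terms, this uses that $\big||y-z|-r_{ij}\big|$ is moderate, so either $|y-z|\ge\rho R/2$ or $R$ is moderate.

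Put $\delta=\varepsilon\xi/n$. We conclude that each domain has a computable *net* of moderate size, containing $X_i$, such that rounding an agent to its net changes every field by at most $\delta$.

### A.4 Close Pairs Across a Cut

Fix an internal node $C$. Let $\varphi_i$ and $\alpha$ be given by Lemma 1, and let $\Phi(U)=\sum_i\varphi_i(U_i)$, summed over the agents on which $U$ is defined.

Put $L=\ell_0+\lceil\log_2n\rceil$. Use nested grids of half-open cubes of side $2^{-\ell}R$, for *levels* $\ell_0\le\ell\le L$. Shift them so that all agents of $C$ are at distance at least $2^{-L}R/(4n)$ from all grid hyperplanes. The block of a level-$\ell$ cube $b$ consists of the agents of $C$ in the concentric cube $3b$. Its scale is $r_\ell=3m2^{-\ell}R$.

Given the cut hyperplane $H$, a cube is *active* if it meets $H$ and its block is nonempty. A pair separated by $H$ is *close* if it lies in the block of an active cube, and *distant* otherwise. A separated pair with $r_{ij}\le2^{-\ell}R$ lies in the block of the level-$\ell$ cube where its segment crosses $H$. Hence distant pairs have $r_{ij}>\rho R$, while close pairs have $r_{ij}\lesssim\rho R$.

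Divide the levels into consecutive *epochs* $[k,\lceil5k/4\rceil)$, beginning with $k=\ell_0$. We name an epoch by its first level $k$. A *patch* is an active cube $b$ at such a level $k$. Let $\mathcal A(b)$ be the active cubes inside $b$ whose levels belong to that epoch, and put $\Theta_b=\sum_{b'\in\mathcal A(b)}D_{b'}$.

**Lemma 6.** *The cut $H$ can be sampled in expected polynomial time so that each pair is separated with probability $O(r_{ij}/R)$ and the following holds. For each $T>0$, one can compute a list of $2^{O(L/\varepsilon)}$ fields $\Pi(U)=K\sum_b\Theta_b(U,G_b)$, where $K=O(1)$, $b$ ranges over the patches, and $G_b\in\mathcal G_C$, such that:*

*(a) Every listed $\Pi$ satisfies $\sum_{\rm close}c_{ij}(U_i,U_j)\le\Pi(U)+2\sum_{\rm close}c^0_{ij}$ for all $U$.*

*(b) A patch of epoch $k$ receives only $2^{O(k)}$ different frames throughout the list.*

*(c) If $Z$ and $T$ are fixed before $H$ is drawn and $\Psi_C(Z,X)\le T=O(1)$, then*
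$$\mathbb E\min_\Pi\Pi(Z)\lesssim\varepsilon T+\nu^2\xi+\sum_k2^{-k/2}\sum_{i,j\in C:\,r_{ij}\le r_k}h^{r_k}_{ij}\big(q_{ij}(Z_i,Z_j)\big).$$

*Proof.* First draw $H$ uniformly from $2^L$ equally spaced positions in the middle third. Write $\ell(b')$ for the level of a cube. For a patch $b$ of epoch $k$, define
$$a_b=k\max_{b'\in\mathcal A(b)}2^{\ell(b')}\alpha(3b'),\qquad\beta_b=\frac1k\sum_{b'\in\mathcal A(b)}2^{\ell(b')}\sum_{i\in3b'}\varphi_i(Z_i).$$
By (H2) and Lemma 1, $\Theta_b(Z,X)\lesssim a_b\beta_b$. Each agent lies in $3^m$ blocks per level, and a level-$\ell$ cube meets $H$ with probability $O(2^{-\ell})$. So in each epoch, $\sum_b\beta_b$ has expectation $O(T)$ and is always $O(4^kT)$.

*Few patches have large $a_b$.* We claim that, in epoch $k$,
$$\mathbb E\,\#\{b:a_b>t\}\lesssim k/t.\tag{5}$$
Call a cube $b''$ of the epoch *dense* if $\alpha(b'')>3^{-m}2^{-\ell(b'')}t/k$. This does not depend on $H$. The maximal dense cubes $b^*$ are disjoint, so $\sum2^{-\ell(b^*)}\lesssim k/t$. If $a_b>t$, some $b'\in\mathcal A(b)$ has a dense cube of its own level in $3b'$. Then $b'\subseteq3b^*$ for a maximal dense cube $b^*$, so $3b^*$ meets both $H$ and $b$. Each $3b^*$ meets at most $3^m$ level-$k$ cubes, and meets $H$ with probability $O(2^{-\ell(b^*)})$. This proves (5).

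Let $\varepsilon_k=\varepsilon(1/k+\sqrt{k/L})$. The values of $k$ grow geometrically, so $\sum_k\varepsilon_k\lesssim\varepsilon$ and $\sum_kk/\varepsilon_k\lesssim L/\varepsilon$. Call a patch *heavy* if $a_b>\varepsilon_k$. Summing (5) over $t=\varepsilon_k,2\varepsilon_k,4\varepsilon_k,\dots$ shows that
$$S=\sum_k\sum_{b\text{ heavy}}\log_2(2a_b/\varepsilon_k)$$
has expectation $O(L/\varepsilon)$.

Resample $H$ until $S=O(L/\varepsilon)$ and every agent is farther than $2^{-L}R$ from $H$. These conditions do not involve $Z$ or $T$, and hold with probability at least $1/2$. Conditioning at most doubles expectations. Separated pairs now have $r_{ij}>2^{-L}R$, which gives the claimed separation probability.

*The list.* Patches that are not heavy receive the frame $X$. For an epoch with $n_k\ge1$ heavy patches, choose in all possible ways:

- a number $T_k=2^sT$ with $0\le s\le2k+O(1)$;
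- positive integers $p_b$ for its heavy patches, with $\sum p_b\le2n_k$;
- frames $G_b\in\mathrm{Ref}\big(\Theta_b,\,O(a_bp_bT_k/n_k),\,\varepsilon_k/a_b\big)$.

There are at most $4^{n_k}$ choices of $(p_b)$, so the list has size $2^{O(S+L)}$. Part (b) holds because $n_k$, $a_b$ and $1/\varepsilon_k$ are all $2^{O(k)}$.

For (a), take the finest active block containing a given close pair. Its scale is $O(r_{ij})$. By (H3), $\sum_{\rm close}(|U_i-U_j|-r_{ij})^2\lesssim\sum_b\Theta_b(U,U)$. Lemma 2 bounds this by $O(\sum_b\Theta_b(U,G_b))$, so a large constant $K$ suffices.

For (c), take the least $T_k\ge\sum_b\beta_b$ and $p_b=\lfloor n_k\beta_b/T_k\rfloor+1$. By (3) and (H2), each patch has a frame $G^*\in\mathcal G_C$ with $\Theta_b(Z,G^*)\lesssim4^{k/4}(D_b(Z,Z)+\xi)$. By Lemma 4(b), the epoch contributes at most a constant times
$$\varepsilon_k\Big(T+\sum_b\beta_b\Big)+2^{k/2}\sum_b\big(D_b(Z,Z)+\xi\big).$$
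This includes the patches that are not heavy. Take expectations, using that a level-$k$ cube is active with probability $O(2^{-k})$. ∎

### A.5 Distant Pairs Across a Cut

Let $C_1,C_2$ be the two sides of the cut. For profiles $U$ on $C_1$ and $V$ on $C_2$, put $P(U,V)=\sum_{\rm distant}c_{ij}(U_i,V_j)$. Let $W_C=\sum_{i,j\in C}(r_{ij}/R)c^0_{ij}$. All profiles in this subsection lie in the domains of $C$.

**Lemma 7.** *Let $T\ge\max\{\xi,W_C\}$. One can compute a list of $2^{\mathrm{poly}(1/\varepsilon)}$ fields on $C_1$ such that, for every $V$, some listed $F$ satisfies*
$$P(U,V)-P(U^\circ,V)\le F(U)-F(U^\circ)+\varepsilon\Phi(V)+O(\varepsilon T)$$
*for all $U,U^\circ$ with $\Phi(U^\circ)\le T$. Each listed field has the form $\mathbb E\,P(\cdot,V')+K\Phi$, for a random profile $V'$ and $0\le K\lesssim_\varepsilon1$. The same holds with the sides exchanged.*

*Proof.* Rounding to the nets costs $O(n\delta)=O(\varepsilon T)$. We may thus assume that all profiles lie on the nets and that $\Phi(U^\circ)\le2T$.

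*Step 1: the interaction of a pair.* For a distant pair, write $y=X_i+u$ and $z=X_j+v$, and put
$$a=|y-X_j|-r_{ij},\quad b=|X_i-z|-r_{ij},\quad x=|y-z|-r_{ij},\quad\kappa=|x-a-b|.$$
We claim that
$$a^2\lesssim_\varepsilon\alpha_j\varphi_i(y),\qquad b^2\lesssim_\varepsilon\alpha_i\varphi_j(z),\qquad\kappa^2\lesssim_\varepsilon\sqrt{\alpha_i\varphi_i(y)\,\alpha_j\varphi_j(z)}.\tag{6}$$
The first two bounds follow from (H3) and Lemma 1. For the third, assume $|v|\le|u|$. Then $\kappa\lesssim|v|\min\{1,|u|/r_{ij}\}$: use the Hessian of the norm if $|u|\le r_{ij}/4$, and the triangle inequality otherwise.

Put $\bar u=\min\{|u|,R\}$ and $\bar v=\min\{|v|,R\}$. If $|v|\le4R$, then $\kappa\lesssim_\varepsilon\bar u\bar v/R$. The diagonal case of Lemma 1 gives $\bar u^4/R^2\lesssim\alpha_i\varphi_i(y)$, and likewise for $\bar v$. If $|v|>4R$, then $\kappa^2\lesssim|u||v|$, and Lemma 1 gives $\rho|u|^2\lesssim\alpha_j\varphi_i(y)$ and $\rho|v|^2\lesssim\alpha_i\varphi_j(z)$. This proves (6).

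Let $f(s)$ be the pair's cost at distance $r_{ij}+s$. Then
$$|f(s+t)-f(s)|\lesssim|t|\Big(|s|+|t|+\sqrt{c^0_{ij}}\Big).\tag{7}$$
Define $I_{ij}(y,z)=f(x)-f(a)-f(b)+f(0)$. Its sum over distant pairs is
$$I(U,V)=P(U,V)-P(U,X)-P(X,V)+P(X,X).$$
By (7), $|I_{ij}|\lesssim\theta(a^2+c^0_{ij})+(b^2+\kappa^2)/\theta$ for $0<\theta<1$.

Sum this over $i\in S\subseteq C_1$ and all distant partners $j$. By (6) and Cauchy–Schwarz, the sums of $a^2$, $c^0_{ij}$, $b^2$ and $\kappa^2$ are, up to $\mathrm{poly}(1/\varepsilon)$, at most $\Phi(U)$, $T$, $\alpha(S)\Phi(V)$ and $\sqrt{\alpha(S)\Phi(U)\Phi(V)}$, respectively. Split the last quantity by the AM–GM inequality and rescale $\theta$. For each $\theta$ we obtain $K_\theta=\mathrm{poly}(1/(\theta\varepsilon))$ with
$$\sum_{i\in S}\sum_j|I_{ij}|\le\theta(T+\Phi(U))+K_\theta\,\alpha(S)\Phi(V).\tag{8}$$
The symmetric bound holds too.

*Step 2: large $\Phi(V)$.* Put $K=K_{\varepsilon/4}\ge 1$ and $\Lambda=8K/\varepsilon$, and suppose $\Phi(V)>\Lambda T$. The symmetric form of (8) gives $|I(U,V)|\le\frac\varepsilon4(T+\Phi(V))+K\Phi(U)$, and likewise for $U^\circ$. Since $2K\Phi(U^\circ)\le\frac\varepsilon2\Phi(V)$, the field $P(\cdot,X)+K\Phi$ works. From now on, $\Phi(V)\le\Lambda T$.

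*Step 3: few locations per agent.* Put $\theta=\varepsilon/\Lambda$ and $\Gamma=K_\theta\Lambda/\varepsilon$. A location $y$ of agent $i$ is *tame* if $\varphi_i(y)\le\Gamma T\alpha_i$. The agents with other locations have $\alpha$-weight at most $\Phi(U)/(\Gamma T)$ in $U$ and at most $\Lambda/\Gamma$ in $V$. By (8), their pairs contribute $O(\varepsilon)(T+\Phi(U))$ to $I$.

For two tame locations, (6) gives $|a|,|b|,|x|\le\tau_{ij}:=\sqrt{K'T\alpha_i\alpha_j}$, with $K'\lesssim_\varepsilon1$. Take a spanner of the vectors $(1,y,|y|^2)$ of the tame locations of $i$. Group these locations into $(2/\eta)^{O(1)}$ classes whose coefficients differ by at most $\eta^2$, with $X_i$ in a class of its own.

For tame $z$, the function $q_{ij}(y,z)$ is linear in that vector and bounded by $\tau_{ij}(\tau_{ij}+2r_{ij})$. Within a class it thus varies by $O(\eta^2)\tau_{ij}(\tau_{ij}+2r_{ij})$. Hence $|y-z|$ varies by $O(\eta\tau_{ij})$: divide by $r_{ij}$ if $\tau_{ij}\le r_{ij}/2$, and take square roots otherwise.

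Represent each class, on both sides, by a member minimizing $\varphi_i$. Let $\bar U$ arise from $U$ by replacing tame locations by their representatives and other locations by $X_i$. Define $\bar V$ likewise. By (7), a tame pair's $I_{ij}$ changes by $O(\eta)(\tau_{ij}^2+c^0_{ij})$. For a small $\eta=\mathrm{poly}(\varepsilon)$, we get $\Phi(\bar V)\le\Phi(V)$ and
$$|I(U,V)-I(\bar U,\bar V)|\lesssim\varepsilon(T+\Phi(U)).\tag{9}$$
Since (8) is linear in $\Phi(V)$, the bound (9) also holds in expectation for a random profile $V'$ of representatives with $\mathbb E\,\Phi(V')\le\Lambda T$.

*Step 4: low rank.* Let $M$ have entries $I_{ij}(y,z)/\sqrt{\alpha_i\alpha_j}$, with rows $(i,y)$ and columns $(j,z)$ ranging over agents and their representatives. Close pairs get entry $0$. Let $\chi(\bar U)$ have entry $\sqrt{\alpha_i}$ at $(i,\bar U_i)$ and $0$ elsewhere. Then $|\chi|\le1$ and $I(\bar U,\bar V)=\chi(\bar U)^\top M\chi(\bar V)$.

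By (7), $I_{ij}^2\lesssim\tau_{ij}^2(\tau_{ij}^2+c^0_{ij})$, so $\|M\|_F\lesssim_\varepsilon T$. Only $\mathrm{poly}(1/\varepsilon)$ singular values therefore exceed $\varepsilon T$. Cover the unit ball in the span of their right singular vectors by $2^{\mathrm{poly}(1/\varepsilon)}$ boxes of diameter $\varepsilon T/\|M\|$.

For each box, use linear programming to find, if possible, distributions $V'_j$ on representatives such that $\mathbb E\,\Phi(V')\le\Lambda T$ and $\mathbb E\chi(V')$ projects into the box. The program is feasible for the box of $\chi(\bar V)$, and its solution has $|M(\chi(\bar V)-\mathbb E\chi(V'))|\le3\varepsilon T$. With (9),
$$|I(U,V)-\mathbb E\,I(U,V')|\le K''\varepsilon(T+\Phi(U))$$
for all $U$, where $K''=O(1)$. Applying this to $U$ and $U^\circ$ shows that $\mathbb E\,P(\cdot,V')+K''\varepsilon\Phi$ works. ∎

### A.6 The Algorithm and Its Error

A *state* at $C$ is a pair $(T,F)$, where $F$ is a field and $T$ is a power of two in $[\max\{\xi,W_C\},T_{\max}]$. Here $T_{\max}$ is a large constant. Two states are *similar* if they have the same $T$ and, for each agent, the difference of their fields varies by at most $\delta$ on the agent's net.

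A *move* from $(T,F)$ chooses a field $\Pi$ from Lemma 6 and, for each child $C_s$:

- a field $F^s$ from Lemma 7;
- a frame $G^s\in\mathrm{Ref}(\Psi_{C_s},81T,\eta_0)$, where $\eta_0$ is a small constant;
- a permitted value $T^s\in[T/8,32T]$.

Its *successors*, restricted to the respective children, are
$$\big(T^1,(F+\Pi+F^1+\varepsilon\Phi)\circ G^1\big)\quad\text{and}\quad\big(T^2,(F+\Pi+F^2)\circ G^2\big).$$
An empty side is ignored. Write $SC_C$ for the cost of the pairs within $C$.

**Algorithm 1: Improvement Step**

1. Sample the dissection. At the root, retain all states $(T,0)$.
2. From the top down, generate all successors of retained states. At each node, retain a maximal set of pairwise non-similar ones.
3. For a retained state at a leaf, output the net point within radius $K_1$ that minimizes $F$.
4. From the bottom up, process each retained state $(T,F)$. For every move, take the outputs of retained states similar to its successors and map them by $G^1,G^2$. Output the combined profile that minimizes $SC_C+F$.
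5. Return the best output at the root.

All outputs lie in their domains, by the choice of $K_2$.

**The intended moves.** For a large constant $K$, put $w_C=K(D_C(Z,Z)+\xi)+W_C$. Let $T_C$ be the least power of two that is at least $w_C$ and at least one eighth of the parent's value.

A child has $w_{C_s}\le18w_C$, so $T_{C_s}\in[T_C/8,32T_C]$. Also $\sum_CT_C\le2\sum_Cw_C+\frac12\sum_CT_C$. By (H3) and (1),
$$\sum_CT_C\le4\sum_Cw_C=O(1).\tag{10}$$

We next define isometric copies $Z^C$ of $Z$ with $\Psi_C(Z^C,X)\le T_C$. At the root, use Lemma 3. Given $Z^C$, (3) and Lemma 4(b) provide a permitted frame $G^s$ with
$$\Psi_{C_s}(Z^C,G^s)\lesssim D_{C_s}(Z,Z)+\xi+\eta_0T_C.$$
The left side is then at most $T_{C_s}$, provided that $K$ is large and $\eta_0$ is small. Set $Z^{C_s}=(G^s)^{-1}Z^C$. Both $T_C$ and $Z^C$ depend only on the cuts strictly above $C$.

For an internal node, let
$$\mathrm{err}(C)=\varepsilon T_C+\min_\Pi\Pi(Z^C)+\sum_{\rm close}c^0_{ij}.$$
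For a leaf, let $\mathrm{err}(C)=\varepsilon T_C$.

**Lemma 8.** *The output $Y$ of every retained state $(T_C,F)$ satisfies*
$$(SC_C+F)(Y)\le(SC_C+F)(Z^C)+O\Big(\sum_{C'}\mathrm{err}(C')\Big),$$
*where $C'$ ranges over $C$ and its descendants.*

*Proof.* At a leaf, the only loss comes from rounding to the net. At an internal node, let $Z_1,Z_2$ be the restrictions of $Z^C$ to the two sides. Use the intended $G^s$ and $T^s$, and the best $\Pi$.

Choose $F^1$ by Lemma 7 for the opposite profile $Z_2$, and let $U$ be the resulting profile on $C_1$. Then choose $F^2$ by Lemma 7 for the opposite profile $U$, and let $V$ be the resulting profile on $C_2$. This gives
$$\begin{aligned}P(U,Z_2)-P(Z_1,Z_2)&\le F^1(U)-F^1(Z_1)+O(\varepsilon T_C),\\P(U,V)-P(U,Z_2)&\le F^2(V)-F^2(Z_2)+\varepsilon\Phi(U)+O(\varepsilon T_C).\end{aligned}$$

Passing to a similar state changes differences of field values by $O(n\delta)=O(\varepsilon T_C)$. Up to this loss and the errors of the two subtrees, induction gives
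$$\begin{aligned}(SC_{C_1}+F+\Pi+F^1+\varepsilon\Phi)(U)&\le(SC_{C_1}+F+\Pi+F^1+\varepsilon\Phi)(Z_1),\\(SC_{C_2}+F+\Pi+F^2)(V)&\le(SC_{C_2}+F+\Pi+F^2)(Z_2).\end{aligned}$$

Add the four inequalities. The terms $F^1$, $F^2$ and $\varepsilon\Phi(U)$ cancel, and $\Phi(Z_1)\le T_C$. Lemma 6(a) bounds the cost of the close pairs by $\Pi(U)+\Pi(V)+2\sum_{\rm close}c^0_{ij}$. So $(U,V)$ satisfies the claim, and the output is at least as good. ∎

The total expected error is $O(\varepsilon)$:

- The terms $\varepsilon T_C$ sum to $O(\varepsilon)$ by (10).
- A given pair is close at some node with probability $O(\rho)$. Indeed, the probabilities $O(r_{ij}/R)$ form a geometric series over the scales with $r_{ij}\lesssim\rho R$.
- Apply Lemma 6(c) at each node, conditional on the cuts above it. For fixed $k$, the inner sums total $O(1)$ over all nodes, by (H3) and (1). Finally, $\sum_k2^{-k/2}=O(\varepsilon)$, and the terms $\nu^2\xi$ total $O(1/\nu)$.

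Lemma 8 at the root now gives $\mathbb E\,SC(Y)\le\mathrm{OPT}+O(\varepsilon)$.

### A.7 The Number of States

**Lemma 9.** *Every node retains at most $\nu^{\mathrm{poly}(1/\varepsilon)}$ states.*

*Proof.* Fix $C$, of scale $R$. Each retained state arises exactly from one sequence of moves at the ancestors, since step 2 discards fields but never alters them.

Let $w$ be a large constant multiple of $\log\nu$. Call the last $w$ ancestors *recent* and the others *old*. Let $C''$ be the highest recent ancestor. The *signature* of a state records:

- the value $T$ at $C''$;
- the choices $F^s,G^s,T^s$ along the path from $C''$ to $C$;
- the frames of all patches of recent ancestors whose blocks meet $C$.

The signature determines the recent ancestors' contribution to the field.

*Step 1: counting signatures.* The first two items take $\mathrm{poly}(1/\varepsilon)\,w$ bits.

For any $s>0$, only $O(1)$ ancestors of scale at least $s$ have their cut within distance $s$ of the box $C$. Indeed, such cuts that are parallel and on the same side of $C$ are at least $s/(3m)$ apart, by the middle-third rule. In particular, $O(1)$ cuts lie within distance $R$ of $C$. Their patch frames take $O(L/\varepsilon)$ bits.

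Consider another recent ancestor, of scale $R'$, whose cut is at distance $s'>R$. A patch of epoch $k$ can be relevant only if $3m2^{-k}R'\ge s'$, and then only $O(1)$ patches of that epoch are. By Lemma 6(b), this ancestor takes $O(1+\log(R'/s'))$ bits. Charge these bits to the ancestor and to the powers of two in $[s',R']$. Each power is charged $O(1)$ times, and there are $O(w)$ powers between $R$ and $3^wR$. Hence there are $\nu^{\mathrm{poly}(1/\varepsilon)}$ signatures.

*Step 2: old terms.* Suppose that old ancestors exist, and write the scale of $C''$ as $\sigma R$. By the choice of $w$, we can make $\sigma$ exceed any fixed power of $\nu$. None of the moderate bounds below depends on $w$.

Work in the coordinates of $C$, fix an agent $a\in C$, and consider an old ancestor of scale $R'\ge\sigma R$. By the shift of its grids, all agents of $C$ lie in one of its finest cubes. They therefore belong to the same blocks and have the same distant partners. Its terms thus occur with the same $j$, $z$, scale and weight for all $i\in C$.

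Let $y=X_i+u$ lie in the domain of $i$. The quantity
$$q=|y-z|^2-|X_i-X_j|^2$$
is a polynomial of degree two in $(X_i,y)$. By (4), $|q|\le\nu^{O(1)}R'$. Note also that $1/R'\le\nu^{O(1)}/\sigma$.

For an energy term, $|q|\le r^2$ once $\sigma$ is large. The term then equals
$$(1+r_{aj}/r)\,q^2/r^2\pm\nu^{O(1)}/\sigma.$$

For a cost term, put $x=|y-z|-r_{ij}$ and $e_{ij}=\frac12(d_i(j)+d_j(i))-r_{ij}=O(1)$. The term is $2x^2-4e_{ij}x+c^0_{ij}$. Since $q=2r_{ij}x+x^2$ and $|x|$ is moderate, $x=q/(2r_{aj})\pm\nu^{O(1)}/\sigma$. Up to such an error and a summand independent of $y$, the term is
$$\frac{q^2}{2r_{aj}^2}-\frac{2e_{ij}}{r_{aj}}\big(|u|^2+2\langle u,X_i-z\rangle\big).\tag{11}$$

Let $z_j$ be the point whose coordinates at $C''$ are $X_j$. Its coordinates at $C$ are determined by the signature. Lemma 5(a) gives $|z-z_j|\le\nu^{O(1)}R'/\sqrt{\sigma R}$, while $|u|\le K_2\sqrt R$ and $r_{aj}>\rho R'$. Replacing $z$ by $z_j$ in the second summand of (11) thus costs $\nu^{O(1)}/\sqrt\sigma$.

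By the form of the fields in Lemma 7, the cost terms of each distant partner $j$ have total weight one, whatever moves were made. So after this replacement, the second summands add up to a function determined by the signature.

*Step 3: counting states.* Take $\sigma$ large enough. On the domains, we have shown that
$$F_i(y)=F_i^{\rm sig}(y)+p(X_i,y)+\mathrm{const}_i\pm\delta/8.$$
Here $F^{\rm sig}$ depends only on the signature. The polynomial $p$ has degree at most four in $2m$ variables, is the same for all $i\in C$, and is moderately bounded on the domains.

Restricted to the nets, these polynomials lie in a ball of moderate radius in a space of dimension $O(1)$, under the supremum norm. Partition this ball into $\nu^{O(1)}$ parts of diameter $\delta/4$. Two states with the same signature and the same part are similar, so at most one of them is retained. ∎

Each state has $\nu^{\mathrm{poly}(1/\varepsilon)}$ moves, and each field has a description of polynomial size. Frames and locations are rational. Their bit lengths stay polynomial, since a path composes only $O(B+\log\nu)$ frames. Square roots and singular vectors need only be computed to polynomially many bits, because every test tolerates a constant-factor slack or an additive error much smaller than $\delta$. This proves Proposition 1. ∎

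## B Proof of Theorem 2

Constants may now also depend on $\Delta$.

**Wires.** Choose independent uniform points $p_e\in[0,1]^3$, one for each edge $e$. The *wire* of a vertex is a polygonal path through the points of its edges, in any order. On each segment, place $k$ agents at the parameters $(s-\frac12)/k$, $1\le s\le k$. Let $x_i$ be their positions and $r_{ij}=|x_i-x_j|$.

The difference $x_i-x_j$ is a linear combination of the points $p_e$. If its largest coefficient has magnitude $\theta$, then $\mathbb E\,r_{ij}^{-2}\lesssim\theta^{-2}$, because $|x|^{-2}$ is locally integrable in $\mathbb R^3$. We always have $\theta\ge1/(2k)$.

For segments without a common endpoint, $\theta\ge1/2$. For the $s$-th and $s'$-th agents from a common endpoint of two segments, $\theta\ge\max\{s,s'\}/(2k)$. By Markov's inequality, after $O(1)$ expected trials, all $r_{ij}$ are at least $k^{-O(1)}$ and
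$$\sum_{i,j\text{ on different wires}}(kr_{ij})^{-2}\lesssim M^2+M\log k.\tag{12}$$
Both properties survive rounding the points to $O(\log k)$ bits.

**Ideal distances.** View $\mathbb R^3$ as a subspace of $\mathbb R^{m-1}$, and choose $H=k^{-O(1)}$ with $H\le\min r_{ij}$. For now, restrict agent $i$ to the locations $(x_i,\sigma_iH)$, where $\sigma_i=\pm1$. Opposite signs increase the distance of a pair by $g_{ij}=\sqrt{r_{ij}^2+4H^2}-r_{ij}$. Put
$$w_{ij}=\frac{g_{ij}^2}{4H^4k^2}\asymp(kr_{ij})^{-2}.$$

For each edge $e$, select one segment ending at $p_e$ from each of its two wires. For their $s$-th and $s'$-th agents from $p_e$, set $\beta_{ij}=c_0/(s+s')^2$ if $s,s'\ge k^{3/4}$. Set all other $\beta_{ij}$ to zero. For a small constant $c_0$, we have $\beta_{ij}\le w_{ij}$. Every edge carries the same total $\beta$-weight $b_0\asymp c_0\log k$.

Within a wire, the ideal distance is $r_{ij}$. Between wires, it is $r_{ij}+\frac12(1+\beta_{ij}/w_{ij})g_{ij}$. In units of $8H^4k^2$, the social cost is
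$$a_0+\sum_{\text{same wire}}w_{ij}\mathbf 1[\sigma_i\ne\sigma_j]+\sum\beta_{ij}\mathbf 1[\sigma_i=\sigma_j],$$
where the sums are over unordered pairs. The constant $a_0\ge0$ is $O(M^2+M\log k)$ by (12). If every wire has a single sign, the cost is $a_0+b_0U'$, where $U'$ counts the uncut edges.

**Wires are hard to break.** Suppose that both signs occur at least $\sqrt k$ times on a wire. For $2\le\ell\le\sqrt k$, we claim that $\Omega(\ell^2)$ pairs of opposite sign are fewer than $\ell$ steps apart.

This is clear if some window of $\ell$ consecutive agents contains at least $\ell/4$ of each sign. Otherwise, sliding the window shows that the same sign dominates every window. Each of the at least $\sqrt k$ agents of the other sign then lies in at least $3\ell/4$ such pairs.

Agents $s$ steps apart have $w_{ij}\gtrsim s^{-2}$. The wire therefore pays
$$\gtrsim\sum_{2\le\ell\le\sqrt k}\ell^2\big(\ell^{-2}-(\ell+1)^{-2}\big)\gtrsim\log k.$$
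For small $c_0$ this exceeds $\Delta b_0$, so giving the wire a single sign does not increase the cost.

If instead one sign occurs fewer than $\sqrt k$ times, its agents have total $\beta$-weight $O(\sqrt k\cdot k^{-3/4})$. Giving all wires a single sign thus adds at most $O(Mk^{-1/4})=O(1)$. For large $M$, the minimum over all signs is within $b_0/2$ of $a_0+b_0U$.

**Enforcing the two locations.** Add $m$ groups of $S$ anchor agents, intended for the origin and the $m-1$ unit vectors of $\mathbb R^{m-1}\times\{0\}$. Their ideal distances are the intended ones. These do not depend on the signs, so the anchors add no cost to the profiles above.

An optimal profile has cost at most some $C=k^{O(1)}$ that does not depend on $S$. Select one random anchor from each group. The expected total squared error on pairs between selected anchors, and between selected anchors and wire agents, is $O(C/S)$. Fix a selection attaining this bound.

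After an isometry, the selected anchors are within $O(\sqrt{C/S})$ of their intended points. Differences of squared distances to them determine the first $m-1$ coordinates of each wire agent up to $O(\sqrt{C/S})$. They then determine the square of the last coordinate to the same accuracy. So each wire agent is within $O((C/S)^{1/4})$ of one of its two locations.

Put $a=8H^4k^2a_0$ and $b=8H^4k^2b_0$. A sufficiently large $S=k^{O(1)}$ makes the cost of moving to the exact locations at most $b/4$. Rounding the ideal distances to $O(\log k)$ bits changes the relevant costs by at most another $b/4$. A final rescaling by a constant puts the ideal distances in $[0,1]$. ∎
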